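# A short proof of convergence for the Iterated Prisoner's Dilemma game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents on a graph play the Prisoner's Dilemma along randomly chosen edges, using the Pavlov rule. Dyer, Goldberg, Greenhill, Istrate and Jerrum showed that cooperation takes over in $O(n\log n)$ steps on a cycle, but needs exponential time on a complete graph. We give short proofs of both theorems, including their constants. On the cycle it is enough to follow the parity of the number of defectors among at most four consecutive agents. The proof is a single induction, with no potential function, coupling or metric.

**Keywords:** Prisoner's dilemma, Pavlov rule, absorption time, parity

## 1 Introduction

A population can learn to cooperate even when each member reacts only to its own last game. Shoham and Tennenholtz [11] studied this effect under the name *co-learning*. For the Iterated Prisoner's Dilemma, the simplest form of their *highest cumulative reward* (HCR) rule is the Pavlov strategy. Kittock's experiments [8] suggested that it converges quickly on cycles and slowly on complete graphs, and Dyer, Goldberg, Greenhill, Istrate and Jerrum [2] proved both statements.

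The main result of [2] concerns the cycle. Its proof assigns a potential to the maximal runs of defectors. It computes the drift for seven classes of runs, and then treats merging runs and the all-defect state separately. Dyer and Mohanaraj [3] extended this method to a randomised rule, with one weight for each run length.

The closest predecessor of this note is the simpler proof of Fribourg, Messika and Picaronny [4]. They couple two copies of the process and assign weights to pairs of configurations which differ on at most five consecutive vertices. They extend these weights to a metric on all configurations, check contraction in five cases, and apply path coupling [1] with a bound on the diameter. (This account of [4] is from memory. No proof below depends on it.)

In this note we watch a single copy of the process and ask whether a fixed short arc contains an odd number of defectors. A union bound closes the resulting recurrences at length four, and Markov's inequality finishes the proof. The small calculation which remains is dual to the one in [4], and its inequalities also occur among the constraints in [3]. The simplification is that it now bounds the required probabilities directly. The coupling, the metric, the path coupling theorem, the diameter bound and the fifth case are no longer needed, and runs never appear.

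The ingredients are old. Istrate, Marathe and Ravi [7] used the linearity of this process modulo 2 to study adversarial schedules. Identity (1) below is an instance of cancellative duality [5], and parities of intervals were used for annihilating particles in [9]. Controlling a process through subadditivity and the equations for a few small sets goes back to Harris's work on the contact process [6].

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph on $n\ge 4$ vertices. A configuration $X\in\{1,-1\}^V$ marks each vertex as a *plus* (cooperate) or a *minus* (defect). A step of the *HCR process* picks a uniformly random edge $\{i,j\}$, independently of the past, and gives both endpoints the value $X(i)X(j)$. Write $X_t$ for the configuration after $t$ steps. The all-plus configuration is absorbing, and the *absorption time* $T$ is the first time at which it is reached. Logarithms are natural.

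The final assertions of the next two theorems are Theorems 1 and 2 of [2], as stated in the May 2000 version.

**Theorem 1** *On the cycle with $n\ge4$ vertices, for every $X_0$ and every integer $t\ge0$,*
$$\operatorname{Prob}[T>t]\le \frac{49n}{72}\left(1-\frac{2}{35n}\right)^t .$$
*In particular, for every $\varepsilon>0$,*
$$\operatorname{Prob}\left[T>\frac{49}{2}\,n\log\left(\frac{7n}{4\varepsilon}\right)\right]\le\frac{14\varepsilon}{47}.$$

**Theorem 2** *On the complete graph $K_n$, if $X_0$ has $m$ minuses, then for every integer $t\ge0$,*
$$\operatorname{Prob}[T\le t]\le 2^{-m}+3t\,2^{-n/4}.$$
*In particular, if $X_0$ has at most $0.61n$ pluses and $1<c<2^{1/4}$ is fixed, then $T\ge c^n$ with probability $1-o(1)$.*

## 3 Fast absorption on cycles

Let $G$ be the $n$-cycle and fix $X_0$. An *$\ell$-arc* is a set of $\ell$ consecutive vertices, whatever their states. Call a set $S\subseteq V$ *odd* at time $t$ if $\prod_{i\in S}X_t(i)=-1$, and let $p_t(S)$ be the probability of this event.

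### 3.1 The parity of short arcs

For an edge $e$, put
$$S^e=\begin{cases} S&\text{if } e\cap S=\emptyset,\\ S\cup e&\text{if } |e\cap S|=1,\\ S\setminus e&\text{if } e\subseteq S.\end{cases}$$
When $e$ is chosen, the new product over $S$ equals the old product over $S^e$. Indeed, a single endpoint in $S$ contributes the product of both old values, while two endpoints in $S$ contribute equal factors, which cancel. Hence
$$p_{t+1}(S)=\frac1n\sum_{e\in E}p_t(S^e). \tag{1}$$
Also, if a disjoint union is odd then one of its parts is odd, so
$$p_t(A\cup B)\le p_t(A)+p_t(B)\qquad\text{whenever } A\cap B=\emptyset. \tag{2}$$

**Lemma 1** *Let $(w_1,w_2,w_3,w_4)=(25,24,35,44)$ and $\rho=1-2/(35n)$. Then every $\ell$-arc $S$ with $1\le\ell\le4$ satisfies*
$$p_t(S)\le w_\ell\,\frac{\rho^t}{24}\qquad\text{for all } t\ge0 .$$

**Proof.** We use induction on $t$. For $t=0$ the right-hand side is at least 1.

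Assume the bounds at time $t$, and measure probabilities in units of $\rho^t/24$. By (2), a 5-arc is odd with probability at most $24+35=59$ units, and any set of two vertices with probability at most $25+25=50$ units. The empty set is never odd.

If $\ell<n$, exactly $\ell+1$ edges meet $S$. The table lists the corresponding sets $S^e$. Its last column is the sum of their bounds, less $(\ell+1)w_\ell$.

| $\ell$ | the sets $S^e$, for $e$ meeting $S$ | $\sigma_\ell$ |
|---|---|---|
| 1 | two 2-arcs | $2\cdot24-2\cdot25=-2$ |
| 2 | two 3-arcs, the empty set | $2\cdot35-3\cdot24=-2$ |
| 3 | two 4-arcs, two 1-arcs | $2\cdot44+2\cdot25-4\cdot35=-2$ |
| 4 | two 5-arcs, two 2-arcs, the set of both ends of $S$ | $2\cdot59+2\cdot24+50-5\cdot44=-4$ |

(If $\ell=n=4$, all four sets $S^e$ are 2-arcs, and we take $\sigma_4=4(24-44)$ instead.) Every other edge has $S^e=S$. Since $\sigma_\ell\le-2w_\ell/35$ in each case, (1) gives
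$$p_{t+1}(S)\le\left(w_\ell+\frac{\sigma_\ell}{n}\right)\frac{\rho^t}{24}\le w_\ell\,\frac{\rho^{t+1}}{24}. \qquad\square$$

The weights are easy to find. Setting $w_2=a$ and asking for $-2$ in each of the first three rows forces
$$(w_1,w_2,w_3,w_4)=(a+1,\ a,\ 3a/2-1,\ 2a-4).$$
The fourth row then equals $20-a$. So every $a>20$ gives exponential decay, and we took $a=24$.

### 3.2 From parities to the absorption time

**Proof of Theorem 1.** If $T>t$, then at least three of the $2n$ arcs of length 1 or 2 are odd at time $t$. For either all $n$ vertices are minuses, or there is a minus and there are two edges joining a minus to a plus. By Markov's inequality and Lemma 1,
$$\operatorname{Prob}[T>t]\le\frac{n(25+24)}{3}\cdot\frac{\rho^t}{24}=\frac{49n}{72}\,\rho^t .$$

It remains to recover the constants of [2]. We may assume $\varepsilon<47/14$, since otherwise the claim is trivial. Put $y=7n/(4\varepsilon)$ and $\tau=\frac{49}{2}n\log y$, so that $\rho^\tau\le y^{-7/5}$. As $n\ge4$, we have $y>98/47>(4/3)^{5/2}$ and $\rho\ge69/70$. Taking $t=\lfloor\tau\rfloor$ above,
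$$\operatorname{Prob}[T>\tau]\le\frac{49n}{72}\cdot\frac{y^{-7/5}}{\rho}=\frac{7\varepsilon}{18}\cdot\frac{y^{-2/5}}{\rho}\le\frac{7\varepsilon}{18}\cdot\frac34\cdot\frac{70}{69}<\frac{14\varepsilon}{47}. \qquad\square$$

## 4 Slow absorption on the complete graph

Here we follow an exponential function of the number of minuses. Mossel and Roch [10] use such a function for expanders, and credit the martingale method to the journal version of [2]. Summing its drift directly avoids their stopping times and interval crossings.

**Proof of Theorem 2.** Let $M_t$ be the number of minuses in $X_t$, and let $Z_t=2^{-M_t}$. Suppose that $M_t=k$. Then $k(n-k)$ edge choices add a minus, $\binom k2$ remove two minuses, and the rest change nothing. Therefore
$$\mathbf E[Z_{t+1}-Z_t\mid M_t=k]=2^{-k}\,\frac{3\binom k2-\frac12k(n-k)}{\binom n2}=2^{-k}\,\frac{k(4k-n-3)}{n(n-1)} .$$
This is at most 0 when $k\le n/4$. When $k>n/4$ it is at most $3\cdot2^{-k}<3\cdot2^{-n/4}$. Summing over the first $t$ steps gives
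$$\mathbf E[Z_t]\le2^{-m}+3t\,2^{-n/4}.$$
Since $Z_t\ge0$, and $Z_t=1$ whenever $T\le t$, the first assertion follows.

For the second, take $m\ge0.39n$ and $t=\lfloor c^n\rfloor$ to obtain
$$\operatorname{Prob}[T<c^n]\le2^{-0.39n}+3\left(c\,2^{-1/4}\right)^n=o(1). \qquad\square$$

## 5 Further topics

The effect of players' mistakes is raised as a question in [2], and the argument for the cycle tolerates them. Suppose that each of the two updated players takes the wrong value with probability at most $\eta$. A given step produces a mistake inside a given $\ell$-arc with probability at most $2\ell\eta/n$. So (1) remains an upper bound once this term is added to its right-hand side. Since $3\sigma_\ell+2\ell\le0$ in every case, the induction of Lemma 1 gives
$$p_t(S)\le w_\ell\left(\frac{\rho^t}{24}+3\eta\right).$$
Thus, in the long run, each player on the cycle defects with probability at most $75\eta$, whatever the size of the population.
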